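# Optimal Binary Differential Privacy via Pasting: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Torkamani, Ebrahimi, Sadeghi, D'Oliveira, and Médard determined when a binary mechanism prescribed on a boundary-hitting set has a unique optimal $(\varepsilon,\delta)$-differentially private extension, and gave that extension in closed form. We give a short, self-contained proof of their theorem. For each of the two outputs, we ignore the query and build the private extension that favors that output as much as possible. We then paste the two extensions together according to the true answer. On every edge the result coincides with one of the two, so it is private. The argument needs no lower bound function, no duality between iterated bounds, and no case-by-case verification of privacy. It also proves the more general version of the theorem for suitable pairs.

## I. Introduction

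Differential privacy (DP) [2] limits how much the output distribution of a mechanism may change between neighboring datasets. This limit costs accuracy, and it is natural to ask which mechanisms lose the least. For numerical queries, answers are known for broad classes of loss functions [3], [4].

For binary queries, D'Oliveira, Médard, and Sadeghi [5] posed the question on a graph whose vertices are datasets, colored by their true answers. They found the optimal mechanism explicitly when it is constant on the boundary of each color class. Non-constant boundary values were treated in [6] for $\delta=0$, and larger output spaces in [7].

The general binary result is due to Torkamani *et al.* [1, Theorem 1]. Suppose a mechanism is prescribed on a set that meets every edge along which the true answer changes. If the prescribed values are pairwise compatible, then a single private extension maximizes the probability of a correct answer at all datasets simultaneously.

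The proof in [1] is the only one of the full statement that we know. It writes down the optimal mechanism and verifies its privacy on each type of edge. Since the formula changes with the color of the vertex, this requires upper bounds, lower bounds, and rules for converting between their iterates. Altogether, the proof passes through ten lemmas and two propositions.

We instead construct two auxiliary mechanisms, which we call *envelopes*. One favors blue everywhere and the other favors red everywhere. Each has a single formula on the whole graph, so its privacy takes one line to check. The true answers enter only at the end, when we choose which envelope to use at each vertex.

### A. Main Contributions

- We prove the theorem of [1], restated as Theorem 1, from two short lemmas and the solution of a scalar recurrence. This covers the existence criterion, uniqueness, and the closed form, on finite or infinite graphs.
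- In Theorem 2, we obtain the version for suitable pairs [1, Lemma 1 and Theorem 2] by the same argument.
- In Example 1, we note that the switching time in the closed form of [1] must be truncated at zero.

The theorems belong to [1], and our contribution is the proof. Several of its ingredients have precedents. The envelopes are modeled on the McShane–Whitney extension of Lipschitz functions [8], [9], which was adapted to private algorithms in [10]. Lemma 1 appears in [11, Lemma 4.1 and Example 4.2] and, for $\delta=0$, in [6]. Iterating it is the usual group privacy argument [12]. The proof of [5, Theorem 2] observes that fixing boundary values decouples the two colors. The scalar recurrence is solved in [5] and, from the initial value zero, in [13]. The shift we use to solve it also appears in [7]. We prove everything we need, so none of these results is assumed.

### B. Paper Organization

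Section II gives the definitions and statements, and Section III gives the proofs. Section IV compares our argument with earlier ones. Section V explains where it depends on having two outputs.

## II. Main Results

### A. Differential Privacy on Graphs

Let $\mathcal G(V,E)$ be a connected undirected graph of datasets, with adjacency $\sim$ and shortest-path distance $\operatorname{dist}$. A disconnected graph can be handled one component at a time. Let $Q=\{\mathtt{blue},\mathtt{red}\}$, and let $T:V\to Q$ be the *true function*.

A *mechanism* $\mathcal M$ on a set of vertices assigns a distribution on $Q$ to each of them. We write $\mathcal M(j\mid u)$ for $\Pr[\mathcal M(u)=j]$. Throughout, $\varepsilon\ge0$, $0\le\delta<1$, and $\lambda=e^\varepsilon$.

**Definition 1** (Differential Privacy). A mechanism $\mathcal M$ on $V$ is $(\varepsilon,\delta)$-DP, or simply *private*, if
$$\Pr[\mathcal M(u)\in S]\le\lambda\Pr[\mathcal M(v)\in S]+\delta$$
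for all $S\subseteq Q$ and all ordered pairs $u\sim v$.

**Definition 2** (Optimal Extension). A mechanism $\mathcal M$ *dominates* $\mathcal N$ if $\mathcal M(T(u)\mid u)\ge\mathcal N(T(u)\mid u)$ for all $u\in V$. An *extension* of a mechanism $\mathcal M'$ on $H\subseteq V$ is a mechanism on $V$ that agrees with $\mathcal M'$ on $H$. A private extension is *optimal* if no other private extension dominates it.

Since $|Q|=2$, the probabilities of the correct answers determine the mechanism. Domination is therefore a partial order. The *reasonable* utilities of [1] are the functions that are monotone in this order.

**Definition 3** (Boundary-Hitting Set). A set $H\subseteq V$ is *boundary-hitting* if every edge $uv$ with $T(u)\ne T(v)$ has an endpoint in $H$.

### B. Characterizing Optimal Extensions

The theorem is stated in terms of the following function.

**Definition 4** (Induced Bound). Let $d\ge0$ be an integer and $\alpha\in[0,1]$. For $\varepsilon>0$, put
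$$\tau=\max\left(0,\left\lceil\log_\lambda\frac{\lambda-1+2\delta}{(\lambda+1)((\lambda-1)\alpha+\delta)}\right\rceil\right),\tag{1}$$
with $\tau=\infty$ if $\alpha=\delta=0$, and
$$p(d,\alpha)=\begin{cases}\lambda^d\alpha+\delta\,\dfrac{\lambda^d-1}{\lambda-1},&d\le\tau,\\[3mm]\min\left(1,\ \lambda^{2\tau-d}\alpha+1-\lambda^{\tau-d}+\dfrac{\delta(\lambda^\tau+\lambda^{d-\tau}-2)}{\lambda^{d-\tau}(\lambda-1)}\right),&d>\tau.\end{cases}\tag{2}$$
For $\varepsilon=0$, put $p(d,\alpha)=\min(1,\alpha+d\delta)$.

**Theorem 1** ([1, Theorem 1]). *Let $\mathcal M'$ be a mechanism on a boundary-hitting set $H$, and fix $j\in Q$. Then $\mathcal M'$ has a unique optimal private extension if and only if*
$$\mathcal M'(j\mid u)\le p\big(\operatorname{dist}(u,h),\mathcal M'(j\mid h)\big)\quad\text{for all }u,h\in H.\tag{3}$$
*In that case, the optimal extension $\mathcal M^*$ dominates every private extension, and for $u\notin H$,*
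$$\mathcal M^*(T(u)\mid u)=\inf_{h\in H}p\big(\operatorname{dist}(u,h),\mathcal M'(T(u)\mid h)\big).\tag{4}$$

Infima are taken in $[0,1]$, so $\inf\emptyset=1$. For finite nonempty $H$, the infimum is the minimum that appears in [1].

Definition 4 differs from [1, Definition 9] in two ways. It covers the cases $\varepsilon=0$ and $\alpha=\delta=0$, where the printed expression is undefined. It also takes a maximum with $0$ in (1), without which formula (4) would be false.

**Example 1.** Let $\lambda=2$ and $\delta=0$. Take a single edge $hu$ with both endpoints blue, $H=\{h\}$, and $\mathcal M'(\mathtt{blue}\mid h)=3/4$. The ceiling in (1) equals $-1$, and using $\tau=-1$ in (2) gives $27/32$. However, assigning the larger probability $7/8$ to blue at $u$ is private. This is the value obtained with $\tau=0$.

### C. Envelopes

Define
$$A(\alpha)=\lambda\alpha+\delta,\qquad B(\alpha)=1-\frac{1-\alpha-\delta}{\lambda},\qquad U=\min(1,A,B).\tag{5}$$
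The maps $A$ and $B$ are increasing and affine, and both are at least $\alpha$ for $\alpha\in[0,1]$. Hence $U:[0,1]\to[0,1]$ is continuous, and
$$U\text{ is nondecreasing},\qquad U(\alpha)\ge\alpha,\qquad U(\inf X)=\inf U(X)\ \text{ for }X\subseteq[0,1].\tag{6}$$
Let $U^d$ be the $d$-th iterate of $U$, with $U^0$ the identity.

**Proposition 1.** *For all integers $d\ge0$ and all $\alpha\in[0,1]$, we have $U^d(\alpha)=p(d,\alpha)$.*

**Definition 5** (Envelope). Let $\mathcal M'$ be a mechanism on any set $H\subseteq V$, and let $j\in Q$. The *$j$-envelope* of $\mathcal M'$ is the mechanism $\mathcal E_j$ that, at $u\in V$, outputs $j$ with probability
$$F_j(u)=\inf_{h\in H}U^{\operatorname{dist}(u,h)}\big(\mathcal M'(j\mid h)\big)\tag{7}$$
and outputs the other color otherwise.

The envelopes do not depend on $T$. We will show that the optimal extension is
$$\mathcal M^*(u)=\mathcal E_{T(u)}(u).\tag{8}$$

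**Example 2.** Let $\lambda=2$ and $\delta=0$. Take the path $v_1,\dots,v_5$, with $v_1,v_2,v_3$ blue and $v_4,v_5$ red. Let $H=\{v_3\}$ and $\mathcal M'(\mathtt{blue}\mid v_3)=2/3$. The probabilities of outputting blue are as follows.

| | $v_1$ | $v_2$ | $v_3$ | $v_4$ | $v_5$ |
|---|---|---|---|---|---|
| $\mathcal E_{\mathtt{blue}}$ | **11/12** | **5/6** | **2/3** | 5/6 | 11/12 |
| $\mathcal E_{\mathtt{red}}$ | 1/6 | 1/3 | **2/3** | **1/3** | **1/6** |

The bold entries form $\mathcal M^*$. Because the rows agree at $v_3$, the two values of $\mathcal M^*$ on any edge can be read from a single row.

### D. Suitable Pairs

**Definition 6** (Suitable Pair [1]). Nondecreasing maps $L,U:[0,1]\to[0,1]$ form a *suitable pair* if, for all $\alpha\in[0,1]$,
$$L(\alpha)\le\alpha\le U(\alpha),\qquad L(U(\alpha))\le\alpha\le U(L(\alpha)),\qquad U(\alpha)\le1-L(1-\alpha).$$
A mechanism $\mathcal M$ is *$(L,U)$-private* if $L(\mathcal M(j\mid v))\le\mathcal M(j\mid u)\le U(\mathcal M(j\mid v))$ for all $j\in Q$ and all ordered pairs $u\sim v$.

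**Theorem 2** ([1, Lemma 1 and Theorem 2]). *For every suitable pair $(L,U)$, Theorem 1 holds with $(L,U)$-privacy in place of DP and $U^d(\alpha)$ in place of $p(d,\alpha)$.*

Algorithm 1 of [1] tests (3) and evaluates (4) in this setting, so Theorem 2 establishes its correctness.

## III. Proofs

### A. Intermediate Lemmas

The first lemma expresses privacy through upper bounds on a single color.

**Lemma 1.** *Fix $j\in Q$. A mechanism $\mathcal M$ is private if and only if $\mathcal M(j\mid u)\le U(\mathcal M(j\mid v))$ for all ordered pairs $u\sim v$.*

*Proof.* Put $\beta=\mathcal M(j\mid u)$ and $\alpha=\mathcal M(j\mid v)$. The DP inequality for $S=\{j\}$ at $(u,v)$ is $\beta\le A(\alpha)$. The one for $S=Q\setminus\{j\}$ at $(v,u)$ is $1-\alpha\le\lambda(1-\beta)+\delta$, that is, $\beta\le B(\alpha)$. As $(u,v)$ varies, these are all the nontrivial DP inequalities, and $\beta\le1$ always holds. ∎

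The second lemma holds for every $H\subseteq V$, whether boundary-hitting or not.

**Lemma 2.** *Let $\mathcal M'$ be a mechanism on $H$, and let $j\in Q$.*

*(a) The envelope $\mathcal E_j$ is private.*

*(b) Every private extension $\mathcal N$ of $\mathcal M'$ satisfies $\mathcal N(j\mid u)\le F_j(u)$ for all $u\in V$.*

*(c) Condition (3) holds for $j$ $\iff$ $\mathcal E_j$ extends $\mathcal M'$ $\iff$ $\mathcal M'$ has a private extension.*

*Proof.* (a) If $u\sim v$, then $\operatorname{dist}(u,h)\le\operatorname{dist}(v,h)+1$ for all $h$. By (6),
$$F_j(u)\le\inf_{h\in H}U^{\operatorname{dist}(v,h)+1}\big(\mathcal M'(j\mid h)\big)=U(F_j(v)),$$
so Lemma 1 applies.

(b) Apply Lemma 1 along a shortest path from $h\in H$ to $u$. Since $U$ is nondecreasing, this gives $\mathcal N(j\mid u)\le U^{\operatorname{dist}(u,h)}(\mathcal M'(j\mid h))$. Take the infimum over $h$.

(c) By Proposition 1, condition (3) says that $\mathcal M'(j\mid u)\le F_j(u)$ for $u\in H$. The reverse inequality always holds, by taking $h=u$ in (7). So (3) implies that $\mathcal E_j$ extends $\mathcal M'$. This in turn gives a private extension, by (a). Finally, any private extension yields (3), by applying (b) at $u\in H$. ∎

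### B. Proof of Theorem 1

If (3) fails, Lemma 2(c) shows that there is no private extension.

Suppose (3) holds. The last condition in Lemma 2(c) does not mention $j$, so *both* envelopes extend $\mathcal M'$. Define $\mathcal M^*$ by (8). It agrees with $\mathcal M'$ and with both envelopes on $H$, and it satisfies (4) by Proposition 1.

Consider any edge. Since $H$ is boundary-hitting, there is a color $k$ such that each endpoint lies in $H$ or has true color $k$. Thus $\mathcal M^*$ agrees with $\mathcal E_k$ at both endpoints. Privacy is a condition on individual edges and $\mathcal E_k$ is private, so $\mathcal M^*$ is private.

By Lemma 2(b), every private extension $\mathcal N$ satisfies
$$\mathcal N(T(u)\mid u)\le F_{T(u)}(u)=\mathcal M^*(T(u)\mid u)\quad\text{for all }u\in V.$$
Hence $\mathcal M^*$ dominates every private extension, and is therefore the unique optimal one. ∎

### C. Proof of Proposition 1

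If $\varepsilon=0$, then $U(\alpha)=\min(1,\alpha+\delta)$ and the claim is immediate. Let $\varepsilon>0$, and put $\rho=\delta/(\lambda-1)$ and $\theta=(1-\delta)/(\lambda+1)$.

The map $A$ has slope $\lambda$ and fixes $-\rho$, while $B$ has slope $1/\lambda$ and fixes $1+\rho$. Therefore
$$A^k(x)=\lambda^k(x+\rho)-\rho,\qquad B^k(x)=1+\rho-\lambda^{-k}(1+\rho-x).\tag{9}$$
The two lines cross at $A(\theta)=B(\theta)=1-\theta$. So $U=A$ on $[0,\theta]$ and $U=\min(1,B)$ on $[\theta,1]$.

The fraction in (1) equals $(\theta+\rho)/(\alpha+\rho)$. By (9), $\tau$ is thus the least $k\ge0$ with $A^k(\alpha)\ge\theta$, or $\infty$ if there is none. For $d\le\tau$ we get $U^d(\alpha)=A^d(\alpha)$, which is the first line of (2).

From step $\tau$ on, the iterates stay in $[\theta,1]$ because they never decrease. Since $B$ maps $[1,\infty)$ into itself, truncation at $1$ can be postponed to the last step. For $d>\tau$ we get $U^d(\alpha)=\min(1,B^{d-\tau}(A^\tau(\alpha)))$, where by (9)
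$$\begin{aligned}B^{d-\tau}(A^\tau(\alpha))&=1+\rho-\lambda^{\tau-d}\big(1+2\rho-\lambda^\tau(\alpha+\rho)\big)\\&=\lambda^{2\tau-d}\alpha+1-\lambda^{\tau-d}+\rho\,\frac{\lambda^\tau+\lambda^{d-\tau}-2}{\lambda^{d-\tau}}.\end{aligned}$$
This gives the second line of (2). ∎

### D. Proof of Theorem 2

With $p(d,\alpha)$ replaced by $U^d(\alpha)$, the proofs of Lemma 2 and Theorem 1 use only (6) and Lemma 1. We verify these for a suitable pair.

Applying $L$ in one direction and $U$ in the other, the second axiom gives
$$\beta\le U(\alpha)\iff L(\beta)\le\alpha.\tag{10}$$
Hence $\beta\le U(\inf X)$ holds exactly when $L(\beta)\le x$ for all $x\in X$, that is, when $\beta\le\inf U(X)$. This proves the last property in (6). The other two are part of Definition 6.

By (10), the lower bound for an ordered pair of neighbors is equivalent to the upper bound for the reversed pair. By the third axiom and (10),
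$$\beta\le U(\alpha)\implies L(1-\alpha)\le1-\beta\implies1-\alpha\le U(1-\beta).$$
So the upper bounds for either color imply those for the other, and Lemma 1 holds for $(L,U)$-privacy. ∎

## IV. On the Simplicity of the Argument

The following table shows what replaces each part of the original proof.

| Task | In [1] | Here |
|---|---|---|
| Reformulate DP | Introduce $L$ and $U$ and verify the suitable pair axioms (Proposition 2, Lemmas 10–12) | Rearrange one inequality, without introducing $L$ |
| Pass from one color to the other | Relate the iterates of $L$ and $U$ (Lemmas 7–9) | Observe that the existence of an extension does not refer to a color |
| Prove that $\mathcal M^*$ is private | Treat five cases and subcases, tracking minimizers (proof of Lemma 1) | Prove one inequality for the envelopes, then paste |
| Evaluate $U^d$ | Unroll a two-phase recurrence (Lemma 3, Proposition 1) | Read the same two phases from the fixed points of $A$ and $B$ |

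The upper bound in Lemma 2(b), and the deduction of optimality from it, are the same as in [1]. The saving comes from defining each envelope on all of $V$, including the vertices where it favors the wrong answer. It is then a private mechanism in its own right. As such, it certifies condition (3) for the other color, and it passes its privacy on to $\mathcal M^*$.

The other related arguments do not give a shorter route to Theorem 1. The proof in [6] allows edge-dependent $\varepsilon$, but assumes $\delta=0$ and values prescribed on the entire boundary, and it also checks the edges by cases. The argument for [5, Theorem 2] gives neither (3) nor (4). One could use [11, Corollary 4.3] to turn privacy into a Lipschitz condition and then apply McShane's theorem. That requires constructing a canonical noise distribution, and it still leaves the pasting and the closed form to be done.

## V. Beyond Binary Mechanisms

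The pasting step is valid for any output space. If private mechanisms $(\mathcal E_k)_{k\in Q}$ agree on a boundary-hitting set, then $u\mapsto\mathcal E_{T(u)}(u)$ is private, by the argument in Section III-B.

The construction of the envelopes, on the other hand, relies on one probability determining the whole output distribution. With three outputs and ranked preferences, private extensions can exist without any of them dominating the rest [7, Example 1].

## References

[1] S. Torkamani, J. B. Ebrahimi, P. Sadeghi, R. G. L. D'Oliveira, and M. Médard, "Optimal binary differential privacy via graphs," arXiv:2310.20486, 2023. Statement numbers refer to this version.

[2] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Theory of Cryptography Conference*, 2006.

[3] A. Ghosh, T. Roughgarden, and M. Sundararajan, "Universally utility-maximizing privacy mechanisms," *SIAM J. Comput.*, vol. 41, no. 6, 2012.

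[4] Q. Geng and P. Viswanath, "The optimal mechanism in differential privacy," arXiv:1212.1186, 2012.

[5] R. G. L. D'Oliveira, M. Médard, and P. Sadeghi, "Differential privacy for binary functions via randomized graph colorings," arXiv:2102.05172, 2021.

[6] S. Torkamani, J. B. Ebrahimi, P. Sadeghi, R. G. L. D'Oliveira, and M. Médard, "Heterogeneous differential privacy via graphs," arXiv:2203.15429, 2022.

[7] Y. Gu, Z. Zhou, O. Günlü, R. G. L. D'Oliveira, P. Sadeghi, M. Médard, and R. F. Schaefer, "Generalized rainbow differential privacy," arXiv:2309.05871, 2023.

[8] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, vol. 40, pp. 837–842, 1934.

[9] H. Whitney, "Analytic extensions of differentiable functions defined in closed sets," *Trans. Amer. Math. Soc.*, vol. 36, pp. 63–89, 1934.

[10] C. Borgs, J. Chayes, A. Smith, and I. Zadik, "Private algorithms can always be extended," arXiv:1810.12518, 2018.

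[11] J. Awan and S. Vadhan, "Canonical noise distributions and private hypothesis tests," arXiv:2108.04303, 2021.

[12] J. Dong, A. Roth, and W. J. Su, "Gaussian differential privacy," *J. Roy. Statist. Soc. Ser. B*, vol. 84, no. 1, 2022.

[13] D. Desfontaines, J. Voss, B. Gipson, and C. Mandayam, "Differentially private partition selection," *Proc. Privacy Enhancing Technologies*, vol. 2022, no. 1, 2022.
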